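# On the Limits of Log-Concavity for Stable Reward Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward inferred from demonstrations depends on the human model used to interpret them. Hong, Bhatia and Dragan state that, for policies that are $c$-strongly log-concave in the reward parameters, a model error of $\varepsilon$ in KL divergence moves the maximum likelihood reward by at most $2\varepsilon/c$ in mean square. We ask: *how much stability can log-concavity provide?* With two or more parameters, it provides none on its own. We construct arbitrarily close models with quadratic log-likelihoods for which one estimate converges almost surely to the true reward and the other to any prescribed wrong reward. Stability returns if the reward parameter is a scalar, or if each log-likelihood has condition number at most $\kappa$. For $d$ parameters, $n$ observations and $\kappa\ge2$, we show that the optimal bound is, up to universal constants,

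$$\frac{\varepsilon}{c}+\frac{d}{cn}\log\Big(1+\big(\kappa^{(d-1)/2}\,n\varepsilon\big)^{2/(d+4)}\Big).$$

## 1 Introduction

Reward learning inverts a model of how people act on their objectives. Any such model is approximate, so we would like a learner with a nearly correct model to infer nearly the same reward as a learner with the correct one.

Hong et al. (2023) study this requirement for maximum likelihood estimation (MLE). Their instability theorem shows that a tiny change of model can move the estimate a long way. Its construction is tailored to a dataset that has already been observed, and it is not log-concave. Their stability theorem states that, for sampled data and strongly log-concave policies, the squared reward error is at most linear in the model error. They suggest that weaker assumptions should give similar bounds.

We determine how far both results can be taken. First, instability survives both random sampling and strong log-concavity. One pair of models, fixed before any data are drawn, gives the wrong reward at every sample size with high probability, and in the limit with probability one. The stability theorem is therefore false for the estimator computed from data, although its population analogue is true.

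Second, we find the bound that replaces it and prove a matching lower bound. The missing quantity is the condition number of the log-likelihood of a single observation. It plays no role for scalar reward parameters, which is the setting of all the experiments of Hong et al. When it is bounded, the linear rate holds on large enough datasets. For a dataset of fixed size, however, the optimal exponent of the model error is $2/(d+4)$.

## 2 Related Work

The closest work is Hong et al. (2023), whose setting and error measures we adopt. Skalse and Abate (2024) characterize the misspecification that standard behavioral models tolerate when the demonstrator's policy is observed exactly. They also point out that strong log-concavity had been left largely unexamined. Schlaginhaufen and Kamgarpour (2026) prove $O(1/n)$ rates under misspecification for min-max inverse reinforcement learning with bounded linear features. They compare the empirical and population solutions of one model, whereas we compare two models fitted to the same data.

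MLE is known to be inconsistent in some models (Bahadur, 1958; Le Cam, 1990). Concavity of the log-likelihood is a standard remedy, and gives consistency under an integrability condition (Haberman, 1989; Niemiro, 1992). Our first theorem shows that integrability cannot be dropped, even for a correctly specified i.i.d. model with two parameters and strongly concave quadratic log-likelihoods. We know of no earlier example of this kind. Chardon et al. (2026) determine the worst-case likelihood ratio in logistic regression. They also find exceptional behavior in low dimensions, and their lower bound, like ours, exploits rare observations.

More broadly, uniformly close convex functions have close minimizers when the minimum is well separated (Hjort and Pollard, 1993). Small KL divergence does not give uniform closeness of log-likelihoods, and this is the difficulty in our upper bound. The exponent $2/(d+4)$ and the use of a local bump to move a maximizer are familiar from mode estimation (Tsybakov, 1990; Donoho and Liu, 1991). The curve used in our upper bound is a version of the ridgeline of Ray and Lindsay (2005).

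## 3 Problem Setup

**Policies and data.** Reward parameters lie in a closed convex set $\Theta\subseteq\mathbb R^d$. A policy $\pi(a\mid s;\theta)$ is a positive density with respect to a reference probability measure on the action space $\mathcal A$, and is differentiable in $\theta$. The demonstrator follows $\pi^*$ with parameter $\theta^*$, and the learner assumes $\tilde\pi$. The dataset is $(s_t,a_t)_{t\le n}$, with $a_t\sim\pi^*(\cdot\mid s_t;\theta^*)$ given the past. Each state is drawn from a fixed kernel given the past. This covers both rollouts of a Markov decision process (MDP) and independent draws from the demonstrator's state distribution $w^*$.

**Inferred rewards.** The estimates under the assumed and true models are

$$\tilde\theta=\arg\max_{\theta\in\Theta}\sum_{t\le n}\log\tilde\pi(a_t\mid s_t;\theta),\qquad \hat\theta=\arg\max_{\theta\in\Theta}\sum_{t\le n}\log\pi^*(a_t\mid s_t;\theta).$$

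Hong et al. identify $\hat\theta$ with $\theta^*$. Unless $\Theta$ is a single point, this cannot hold almost surely: the likelihood at any other parameter would be smaller almost everywhere, yet both integrate to one. We keep them separate and treat both $\|\tilde\theta-\hat\theta\|^2$ and $\|\tilde\theta-\theta^*\|^2$.

**Human model error.** The worst-case and weighted policy divergences are

$$\varepsilon_{\rm wc}=\sup_{\theta,s}D_{\rm KL}\big(\pi^*(\cdot\mid s;\theta)\,\|\,\tilde\pi(\cdot\mid s;\theta)\big),\qquad \varepsilon_{\rm w}=\mathbb E_{s\sim w^*}D_{\rm KL}\big(\pi^*(\cdot\mid s;\theta^*)\,\|\,\tilde\pi(\cdot\mid s;\theta^*)\big).$$

Thus $\varepsilon_{\rm w}\le\varepsilon_{\rm wc}$.

**Curvature.** A function $f$ is *$(c,\kappa)$-regular* if there is $\lambda\ge c$ such that, for all $\theta,\theta'\in\Theta$,

$$\frac\lambda2\|\theta'-\theta\|^2\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle-f(\theta')\le\frac{\kappa\lambda}2\|\theta'-\theta\|^2 .$$

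A policy is $(c,\kappa)$-regular if each $\log\pi(a\mid s;\cdot)$ is, where $\lambda$ may depend on $(s,a)$. Taking $\kappa=\infty$ drops the second inequality and gives the strong log-concavity assumption of Hong et al.

**Notation.** We write $C$ for universal constants and set

$$\alpha=\frac2{d+4},\qquad V=\kappa^{(d-1)/2},\qquad \Psi=\frac\varepsilon c+\frac d{cn}\log\big(1+(Vn\varepsilon)^\alpha\big).$$

When $d=1$ we take $V=1$, even if $\kappa=\infty$.

## 4 The Bad News: Instability Under Log-Concavity

We first show that strong log-concavity alone gives no guarantee, however much data the learner has.

**Theorem 1.** *Let $\Theta=\mathbb R^d$ with $d\ge2$. Take any MDP with $\mathcal A=[0,1]$, any $c,\varepsilon,\delta>0$, and any $\theta^\dagger\ne\theta^*$. There are policies $\pi^*,\tilde\pi$, whose log-densities are $c$-strongly concave quadratics in $\theta$, such that $\varepsilon_{\rm wc}\le\varepsilon$ and*

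$$\hat\theta\to\theta^*,\qquad\tilde\theta\to\theta^\dagger\qquad\text{almost surely as }n\to\infty .$$

*With probability at least $1-\delta$, both estimates are within $\delta$ of their limits for every $n\ge1$. The same conclusions hold if actions are drawn from $\tilde\pi(\cdot\mid s;\theta^*)$.*

By restriction, the theorem also holds on any closed convex $\Theta$ with $\theta^*$ and $\theta^\dagger$ in its interior. All proofs are in Appendix B.

**Intuition.** In two dimensions, the likelihood of an action can be a thin ridge that passes through $\theta^*$ and peaks near $\theta^\dagger$. Different actions have slightly different ridges. All of them contain $\theta^*$, so the demonstrator usually takes such actions. Any other fixed parameter lies on very few ridges, so changing their heights costs almost no KL divergence. The MLE, however, searches along the ridge that was observed.

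Theorem 1 contradicts the bound $2\varepsilon_{\rm w}/c$ for both notions of reward error. The argument of Hong et al. treats the expected log-ratio of the two models at $\tilde\theta$ as a nonnegative KL divergence. This step fails because the data come from $\theta^*$ and $\tilde\theta$ depends on them. Their bound does hold for the minimizer of the population loss $\theta\mapsto\mathbb E\log[\pi^*(a\mid s;\theta^*)/\tilde\pi(a\mid s;\theta)]$, which is nonnegative, $c$-strongly convex and equal to $\varepsilon_{\rm w}$ at $\theta^*$.

A finite condition number limits how thin a ridge can be. The next result quantifies the instability that remains.

**Theorem 2.** *Let $\Theta=\mathbb R^d$ with $d\ge1$. For any MDP with $\mathcal A=[0,1]$, any $n\ge1$, $c,\varepsilon>0$ and $2\le\kappa<\infty$, there are $(c,\kappa)$-regular policies with $\varepsilon_{\rm wc}\le\varepsilon$ and*

$$\mathbb E\|\tilde\theta-\hat\theta\|^2\ge\Psi/C .$$

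Appendix A gives a weaker but elementary example. It shows that the linear bound already fails for a Gaussian Boltzmann model and a demonstrator with uniformly bounded curvature.

## 5 The Good News: A Matching Stability Bound

No pair of regular models does worse than Theorem 2, up to a constant. To allow constrained parameter sets, we ask that $\theta^*$ lie away from the boundary.

**Assumption 1.** *Either $d=1$, or $\kappa<\infty$ and $\Theta$ contains the ball of radius $\sqrt{d/(cn)}$ around $\theta^*$.*

**Theorem 3.** *Under Assumption 1, in any MDP, all $(c,\kappa)$-regular policies with $\varepsilon_{\rm wc}\le\varepsilon$ satisfy*

$$\mathbb E\|\tilde\theta-\hat\theta\|^2\le C\,\Psi .$$

**Intuition.** Rescale so that $cn=1$, and suppose the two estimates are a small distance $h$ apart. We find a tube of length about $h$ and width about $h/\sqrt\kappa$ on which the log-likelihoods differ by order $h^2$ or more. The squared difference times the volume of the tube is about $h^{d+4}/V$. Averaged over datasets, this cost cannot exceed the total divergence $n\varepsilon$.

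The weighted divergence cannot replace $\varepsilon_{\rm wc}$ in Theorem 3, since it is zero in the example of Appendix A. It does control the distance to the true parameter, once a sampling term is added.

**Corollary 4.** *Suppose Assumption 1 holds, $\tilde\pi$ is $(c,\kappa)$-regular, and each $s_t$ has marginal law $w^*$. Then, for any demonstrator $\pi^*$,*

$$\mathbb E\|\tilde\theta-\theta^*\|^2\le C\Big(\frac{\varepsilon_{\rm w}}c+\frac{d+\log V}{cn}\Big).$$

For $2\le\kappa<\infty$ this is optimal over models with $\varepsilon_{\rm w}\le\varepsilon$ whenever $\varepsilon\ge1/n$. Shifted Gaussians give the first term. Theorem 2 at model error $1/n$ gives the second, because it forces one of $\tilde\theta,\hat\theta$ to be that far from $\theta^*$.

### 5.1 Instantiating the bound in specific regimes

**Scalar rewards.** For $d=1$, strong log-concavity alone suffices. The optimal bound on $\mathbb E\|\tilde\theta-\hat\theta\|^2$ has order

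$$\big(\varepsilon+\varepsilon^{2/5}n^{-3/5}\big)/c .$$

**Many parameters.** For fixed $\kappa\ge2$, the optimal bound has order

$$\frac\varepsilon c+\frac d{cn}(n\varepsilon)^{2/(d+4)} .$$

To guarantee that misspecification contributes only a small fraction $\tau$ of the Gaussian sampling error $d/(cn)$, one needs $n\varepsilon\le(C\tau)^{(d+4)/2}$. The required model error is exponentially small in $d$.

**Large datasets.** If $n\varepsilon\ge d+\log V$, then $\Psi\le C\varepsilon/c$, and the linear rate is recovered.

## 6 Discussion

**Summary.** Strong log-concavity by itself makes maximum likelihood reward inference stable exactly when $d=1$. With a bound on the condition number, the optimal guarantee is $\Psi$, up to constants independent of $d,n,c,\kappa$ and $\varepsilon$.

**Limitations and future work.** Our lower bounds are worst-case. They use continuous actions and designed policies, and do not show that biases such as myopia behave this way. Theorem 2 also uses the freedom to let the curvature scale $\lambda$ vary between actions. The optimal rates with a common scale, or with a bounded number of actions, remain open. Finally, our results concern MLE, and other estimators may be more stable.

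## Appendix A: Example Where the Linear Bound Fails

Consider a bandit with actions $(x,b)\in\mathbb R\times\{\pm1\}$, reward $-(x-\theta)^2/2$ and $\theta^*=0$. Let $\phi$ be the standard normal density. For $\varepsilon\le1/16$, put $\eta=\sqrt\varepsilon$, $r=2\sqrt\eta$ and

$$\tilde\pi(x,b;\theta)=\tfrac12\phi(x-\theta),\qquad\pi^*(x,b;\theta)=\tfrac12\phi(x-\theta)\big(1+b\eta\sin(\theta/r)\big).$$

Then $\varepsilon_{\rm w}=0$, and bounding KL by $\chi^2$ gives $\varepsilon_{\rm wc}\le\varepsilon$. The function $k_b(\theta)=\log(1+b\eta\sin(\theta/r))$ satisfies $|k_b''|\le\frac13+\frac19$. Both negative log-densities therefore have second derivative in $[\frac12,\frac32]$.

The estimate $\tilde\theta$ is the sample mean $\bar x$. The true log-likelihood has derivative $S=\sum_tk'_{b_t}(\bar x)$ there, so $|\hat\theta-\tilde\theta|\ge2|S|/(3n)$. The signs are independent, uniform and independent of $\bar x$, which gives $\operatorname{Var}(S\mid\bar x)\ge(n\eta/4)\cos^2(\bar x/r)$. Since $\bar x$ is a centered Gaussian, $\mathbb E\cos^2(\bar x/r)\ge\frac12$. Hence

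$$\mathbb E|\tilde\theta-\hat\theta|^2\ge\frac{\sqrt\varepsilon}{18n},$$

which is not $O(\varepsilon)$ for any fixed $n$.

## Appendix B: Proofs

We translate so that $\theta^*=0$. Rescaling $\theta$ preserves $\kappa$, the divergences, and the product of $c$ with any squared distance.

### B.1 Completing a policy

The policies in our lower bounds ignore the state, so the actions are i.i.d. We construct them on standard Borel spaces with $\sigma$-finite reference measures. To transfer them to $[0,1]$, pass to an equivalent probability measure and append an independent uniform coordinate. The resulting atomless standard Borel probability space is isomorphic to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). Log-densities change only by terms that do not depend on $\theta$.

The following lemma lets us assign leftover probability to well-behaved *filler* actions.

**Lemma 5.** *Let $D:\mathbb R^d\to\mathbb R$ be bounded and uniformly continuous, with $\inf D>0$. For any $c>0$ there are $\lambda_k\ge c$ and a $\sigma$-finite measure $\mu$ on $\mathbb N\times\mathbb R^d$ such that, for all $\theta$,*

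$$D(\theta)=\int e^{-\lambda_k\|\theta-y\|^2/2}\,d\mu(k,y).$$

*Proof.* Put $D_0=D$. If $D_k$ satisfies the hypotheses, choose $\lambda_k\ge c$ so large that the density $\phi_k$ of $N(0,I/\lambda_k)$ obeys $\frac12D_k\le\phi_k*D_k\le\frac32D_k$. Then $D_{k+1}=D_k-\frac12\phi_k*D_k$ lies between $\frac14D_k$ and $\frac34D_k$, and again satisfies the hypotheses. Thus $D_k\to0$ and $D=\sum_k\frac12\phi_k*D_k$, which has the required form. ∎

### B.2 Proof of Theorem 1

A rotation and rescaling let us assume $\theta^\dagger=e_1$. We first construct a pair of models that disagree after one observation.

**Lemma 6.** *For $\lambda\ge c$ and $0<\eta\le\frac12$, there are families $p_\theta,q_\theta$ with $c$-strongly concave quadratic log-densities and $\sup_\theta D_{\rm KL}(p_\theta\|q_\theta)\le3\eta$ that have the following property. A set of "ridge" actions has probability $1-\eta$ under both $p_0$ and $q_0$. For each ridge action, both log-densities are $\lambda$-strongly concave, the first is maximized at $0$, and the second is maximized within $\eta$ of $e_1$.*

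*Proof.* The ridge actions are $y\in[0,\eta]$, with the uniform probability measure. Put $m=e_1+ye_2$ and, for $K$ to be chosen,

$$f_y(\theta)=-\tfrac\lambda2\|\theta\|^2-\tfrac K2(\theta_2-y\theta_1)^2,\qquad g_y(\theta)=f_y(\theta)+\lambda\langle m,\theta\rangle .$$

These functions vanish at $0$ and are maximized at $0$ and $m$ respectively. Set $p_\theta(y)=(1-\eta)e^{f_y(\theta)}$ and $q_\theta(y)=(1-\eta)e^{g_y(\theta)}$.

Let $r=\|(\theta_1,\theta_2)\|$. Then $|f_y-g_y|\le2\lambda r$ and $e^{f_y}+e^{g_y}\le2e^{2\lambda}e^{-K(\theta_2-y\theta_1)^2/2}$. For $r>0$ we also have

$$\mathbb E_y\,e^{-K(\theta_2-y\theta_1)^2/2}\le\frac8{\eta r\sqrt K}.$$

If $|\theta_1|\ge r/3$, this follows from the Gaussian integral. Otherwise $|\theta_2-y\theta_1|\ge r/3$, and it follows from $e^{-t^2/2}\le1/t$. For large enough $K$, therefore, uniformly in $\theta$,

$$\mathbb E_y\big[(e^{f_y}+e^{g_y})|f_y-g_y|\big]\le\frac{32\lambda e^{2\lambda}}{\eta\sqrt K}\le\eta^2. \tag{1}$$

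The leftover masses $D=1-(1-\eta)\mathbb E_ye^{f_y}$ and $D'=1-(1-\eta)\mathbb E_ye^{g_y}$ are continuous and tend to $1$ at infinity. We have $D\ge\eta$, and $|D-D'|\le\eta^2$ by (1). Hence

$$A_\pm=\frac{D+D'}4\pm\frac{D-D'}{4\eta}\ge\frac{\eta-\eta^2}4>0 .$$

Apply Lemma 5 to $A_+$ and $A_-$ to obtain two families of filler actions. Multiply their densities by $1+\eta$ and $1-\eta$ under $p$, and by $1-\eta$ and $1+\eta$ under $q$. The filler masses are then $D$ and $D'$, so both models are normalized. By (1), their divergence is at most $\eta^2+\log\frac{1+\eta}{1-\eta}\le3\eta$. ∎

**Combining scales.** Fix an integer $J\ge2$. An action consists of a level $j\ge J$, drawn with probability $J/(j(j+1))$ regardless of $\theta$, and an action from Lemma 6 with $\eta=1/j$ and $\lambda=\lambda_j$. The policy $\pi^*$ uses $p$ and the policy $\tilde\pi$ uses $q$. Thus $\varepsilon_{\rm wc}\le3/J$.

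We choose $\lambda_j$ inductively. Let $\Gamma(a)$ be the largest gradient norm of either log-density of $a$ on $\{\|\theta\|\le2\}$. Let $S_j$ be the sum of $\Gamma(a_t)$ over observations of level below $j$ that precede the first observation of level above $j$. This sum is almost surely finite, and its law does not depend on $\lambda_j,\lambda_{j+1},\dots$. Choose $\lambda_j\ge c$ so that $\mathbb P(S_j>\lambda_j/j)\le j^{-2}$ under both policies at $\theta=0$.

Let $B_j$ be the event that at least one of the following occurs:

- $S_j>\lambda_j/j$;
- the first two observations of level at least $j$ both have level $j$;
- the first observation of level at least $j$ has level $j$ and is not a ridge action.

Given that a level is at least $j$, it equals $j$ with probability $1/(j+1)$. So $\mathbb P(B_j)\le3/j^2$ under either policy.

**Locating the estimates.** Suppose that $j$ is the highest level among the first $n$ observations and that $B_j$ fails. Exactly one of these observations has level $j$, and it is a ridge action. Each total log-likelihood is therefore $\lambda_j$-strongly concave. At the maximizer of the level-$j$ term, its gradient has norm at most $S_j\le\lambda_j/j$. Consequently

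$$\|\hat\theta\|\le1/j,\qquad\|\tilde\theta-e_1\|\le2/j .$$

Almost surely, the highest level tends to infinity and, by Borel–Cantelli, only finitely many $B_j$ occur. This proves both limits. With probability at least $1-3/(J-1)$ no $B_j$ occurs, and then both errors are at most $2/J$ for all $n$. Taking $J$ large completes the proof. ∎

### B.3 Proof of Theorem 2

The families $N(\theta,I/c)$ and $N(\theta+v,I/c)$ with $\|v\|^2=2\varepsilon/c$ have divergence $\varepsilon$ and satisfy $\|\tilde\theta-\hat\theta\|^2=2\varepsilon/c$. Put $E=\min(n\varepsilon,1)$ and $\rho=(VE)^\alpha$. Since $d\alpha\le2$,

$$\Psi\le\frac{3\varepsilon}c+\frac d{cn}\log(1+\rho).$$

It therefore suffices to rescale to $c=1/(2n)$ and construct a pair with error at least $d\log(1+\rho)/C$. Set

$$T=10^{-4}\log(1+\rho),\quad\sigma^2=\max(1,T),\quad h^2=\frac{Td}{100},\quad K=\frac\kappa2,\quad\beta=(n-1)c<\frac12 .$$

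For $A,B\ge0$ with $A+B\le10^4$, we have

$$ATe^{BT}\le e^{(A+B)T}-1\le\rho. \tag{2}$$

**Ridges and bumps.** Let $\phi$ be the density of $N(0,\sigma^2I)$, and let $S=\{x:\sigma\sqrt d/2\le\|x\|\le2\sigma\sqrt d\}$. Markov's inequality and the Chernoff bound for $\chi^2_d$ give

$$\int_S\phi\ge\tfrac34-(e^{3/4}/4)^{d/2}\ge\tfrac1{50}.$$

For $x\in S$, put $u=x/\|x\|$, $\Lambda=uu^\top+K(I-uu^\top)$ and $m=x/(1+\beta)$. Define

$$f_x(\theta)=\langle x,\theta\rangle-\tfrac12\theta^\top\Lambda\theta,\qquad g_x=f_x+b_x,\qquad b_x(\theta)=\frac{h^2}{72}\,H\Big(\frac{\Lambda^{1/2}(\theta-m)}h\Big),$$

where $H(v)=\langle u,v\rangle(1-\|v\|^2)_+^3$. The function $H$ is twice continuously differentiable, and on the unit ball

$$\nabla^2H=-6(1-\|v\|^2)^2\big(uv^\top+vu^\top+\langle u,v\rangle I\big)+24\langle u,v\rangle(1-\|v\|^2)\,vv^\top .$$

This has operator norm at most $24$, so $\frac23\Lambda\preceq-\nabla^2g_x\preceq\frac43\Lambda$. Both $f_x$ and $g_x$ are therefore $(c,\kappa)$-regular. Moreover,

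$$f_x\le2\sigma^2d,\qquad|b_x|\le h^2\le\sigma^2d,\qquad\nabla b_x(m)=\tfrac h{72}u. \tag{3}$$

**Bounding the divergence.** We claim that, for every $\theta$,

$$J(\theta):=\int_S(e^{f_x}-e^{g_x})(f_x-g_x)\,\phi(x)\,dx\le E. \tag{4}$$

By (3), the integrand is at most $e^{3\sigma^2d}h^4(2\pi)^{-d/2}$. It vanishes unless $\|\theta-m\|\le h$ and $\operatorname{dist}(\theta,\mathbb Rm)\le h/\sqrt K$. Since $\|m\|\ge\sigma\sqrt d/3\ge2h$, these conditions imply $\|\theta\|\ge\|m\|/2$ and

$$\operatorname{dist}(m,\mathbb R\theta)=\frac{\|m\|}{\|\theta\|}\operatorname{dist}(\theta,\mathbb Rm)\le\frac{2h}{\sqrt K}.$$

So $m$ lies in the ellipsoid centered at $\theta$ with semi-axis $3h$ along $\theta$ and all other semi-axes $3h/\sqrt K$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. The contributing points $x=(1+\beta)m$ thus have volume at most $(2\pi e/d)^{d/2}(6h)^dK^{-(d-1)/2}$. Using $36e<100$, $\sigma^2\le1+T$, $h^4\le e^dT^2$ and $K^{-(d-1)/2}\le e^{d/2}/V$, we obtain

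$$J(\theta)\le e^{3\sigma^2d}h^4\,T^{d/2}K^{-(d-1)/2}\le V^{-1}\big(e^9Te^{6T}\big)^{(d+4)/2}.$$

By (2), this is at most $V^{-1}\rho^{1/\alpha}=E$, which proves (4).

**Bounding the mass.** We next show that $\int_Se^{f_x(\theta)}\phi\le2$. If $\sigma=1$, this follows from $f_x\le\langle x,\theta\rangle-\|\theta\|^2/2$.

Otherwise $\sigma^2=T>1$, so $\rho>1$, which forces $d\ge2$. Since $\rho\le\kappa$, inequality (2) gives $T/K\le e^{-8T}$. The case $\theta=0$ is immediate. For $\theta\ne0$, let $\xi$ be the squared sine of the angle between $x$ and $\theta$.

- On $\{\xi\ge T/K\}$ we have $f_x\le\langle x,\theta\rangle-\sigma^2\|\theta\|^2/2$, so this set contributes at most $1$.
- Under $\phi$, the variable $\xi$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Rescaling the beta integral gives $\mathbb P(\xi\le t)\le t^{(d-1)/2}$. The remaining set thus has probability at most $e^{-4T(d-1)}\le e^{-2Td}$, and by (3) it contributes at most $1$.

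This proves the claim. Since $e^g\le e\cdot e^f+2(e^f-e^g)(f-g)$ for all real $f,g$, inequality (4) now gives

$$W(\theta):=\int_S(e^{f_x}+e^{g_x})\,\phi\le2+2e+2<10 .$$

**The policies.** There are three kinds of action.

- The actions $(x,+)$ and $(x,-)$, for $x\in S$, have densities $\phi(x)e^{f_x(\theta)}/(40n)$ and $\phi(x)e^{g_x(\theta)}/(40n)$ under $\pi^*$. Under $\tilde\pi$ these two densities are exchanged.
- A null action has probability $(1-\frac1{2n})e^{-c\|\theta\|^2/2}$ under both policies.
- Filler actions from Lemma 5, shared by both policies, carry the remaining mass. This mass is continuous, is at least $1/(4n)$ because $W<10$, and tends to $1$ at infinity.

Both policies are $(c,\kappa)$-regular. Their divergence at $\theta$ is $J(\theta)/(40n)\le\varepsilon$.

**Separating the estimates.** Since $f_x(0)=0$, the dataset consists of one action $(x,+)$ and $n-1$ null actions with probability at least

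$$n\cdot\frac1{40n}\cdot\frac1{50}\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac1{4000}.$$

On this event $\hat\theta$ maximizes $f_x-\beta\|\theta\|^2/2$, so $\hat\theta=m$. The estimate $\tilde\theta$ maximizes $G=g_x-\beta\|\theta\|^2/2$.

Put $\zeta=h/72$. Then $\nabla G(m)=\zeta u$, and the second derivative of $G$ along $u$ is at least $-2$. Together with concavity, this gives

$$\zeta\|\tilde\theta-m\|\ge G(\tilde\theta)-G(m)\ge G(m+\tfrac\zeta2u)-G(m)\ge\tfrac{\zeta^2}4 .$$

Hence $\|\tilde\theta-\hat\theta\|\ge h/288$ on this event. Since $h^2=10^{-6}d\log(1+\rho)$, the theorem follows. ∎

### B.4 Proof of Theorem 3

The main step is a deterministic inequality. Let $\nu=N(0,4I)$ and $C_0=2^{17}$.

**Lemma 7.** *Let $0\in\Theta$. Suppose that either $d=1$, or $\kappa<\infty$ and $\Theta$ contains the ball $B$ of radius $\sqrt d$ around $0$. Let $f,g$ be $(1,\kappa)$-regular, with maximizers at distance $h$. Put $\ell=\min(f(0),g(0))$ and $Z=\int_\Theta(e^{f/2}-e^{g/2})^2d\nu$. Then*

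$$h^2\le C_0\,d\log\big(1+(VZe^{-\ell})^\alpha\big).$$

*Proof.* Assume $h>0$. Let $\lambda,\lambda'\ge1$ be the curvature scales of $f,g$, and put $\Delta=f-g$. The integrand of $Z$ equals $e^{\max(f,g)}(1-e^{-|\Delta|/2})^2$. With $\chi=h^2/(C_0d)$, we will show that

$$VZe^{-\ell}\ge e^{h^2/512}\big(1-e^{-h^2/512}\big)^2\chi^{d/2}. \tag{5}$$

This suffices, because the right side is at least $e^{\chi(d+4)/2}(1-e^{-\chi})^{2+d/2}=(e^\chi-1)^{1/\alpha}$.

**A curve between the maximizers.** For $t\in[0,1]$, let $z_t$ maximize $F_t=(1-t)f+tg$ over $\Theta$. For $t<t'$, adding the strong concavity inequalities at the two maximizers gives

$$(t'-t)\big(\Delta(z_t)-\Delta(z_{t'})\big)\ge\|z_t-z_{t'}\|^2 .$$

Thus $\Delta(z_t)$ is monotone, hence bounded, and so $t\mapsto z_t$ is continuous.

At $z=z_t$, optimality gives $\langle\nabla F_t(z),\theta-z\rangle\le0$ for all $\theta\in\Theta$. For each $\theta$, the same inequality holds for at least one of $f,g$. Therefore

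$$f(z)\ge f(\theta)+\tfrac\lambda2\|\theta-z\|^2\qquad\text{or}\qquad g(z)\ge g(\theta)+\tfrac{\lambda'}2\|\theta-z\|^2 .$$

Apply this to distinct points $z,z'$ of the curve, in both orders. The same alternative cannot hold twice, so

$$|\Delta(z)-\Delta(z')|\ge\tfrac{\lambda+\lambda'}2\|z-z'\|^2 .$$

Let $\bar z$ minimize $|\Delta|$ on the curve. By continuity, $\Delta(\bar z)$ lies between $0$ and $\Delta(z)$ for every $z$ on the curve. Call such a point $z$ *good* if $\|z\|\ge h/8$ and $\|z-\bar z\|\ge h/8$. At good points,

$$|\Delta(z)|\ge(\lambda+\lambda')h^2/128\ge h^2/64. \tag{6}$$

Project the curve onto the line through its endpoints. The image contains an interval of length $h$, so the image of the good points has measure at least $h/2$.

If $d=1$, the good points themselves have measure at least $h/2$. Each satisfies (6) and $\max(f,g)(z)\ge F_t(z)\ge\ell+z^2/2$. Integrating over them gives (5). From now on assume $d\ge2$.

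**Thickening a good point.** Let $z=z_t$ be good, and set

$$r=\frac h{32\sqrt\kappa},\qquad\tau=\frac r{\|z\|+\sqrt d}.$$

Then $\kappa r^2\le\|z\|^2/16$ and $\tau\le\frac14$. The balls $U=(1-\tau)z+\tau B$ and $U'=(z+U)/2$ lie in $\Theta$, within distance $r$ of $z$.

We first bound $\max(f,g)$ on these balls. Let $G=\nabla F_t(z)$ and $\lambda_t=(1-t)\lambda+t\lambda'$. Strong concavity gives

$$F_t(z)\ge\ell+\langle G,z\rangle+\lambda_t\|z\|^2/2 .$$

For $y\in B$, optimality tested at $0$ and at $-y$ gives $\langle G,z\rangle\ge0$ and $\langle G,y-z\rangle\ge-2\langle G,z\rangle$. Every $\theta\in U\cup U'$ has the form $z+\tau'(y-z)$ with $y\in B$ and $0<\tau'\le\frac14$. Smoothness therefore yields

$$\max(f,g)(\theta)\ge F_t(\theta)\ge F_t(z)-\langle G,z\rangle-\tfrac12\kappa\lambda_tr^2\ge\ell+\tfrac{15}{32}\|z\|^2. \tag{7}$$

Next we bound $|\Delta|$. On $U\cup U'$, the function $\Delta$ differs from its affine approximation at $z$ by at most $\kappa(\lambda+\lambda')r^2/2$, which by (6) is at most $|\Delta(z)|/16$. For $\theta\in U$ and $\theta'=(z+\theta)/2$, it follows that

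$$|2\Delta(\theta')-\Delta(\theta)|\ge\tfrac{13}{16}|\Delta(z)| .$$

At least one of $|\Delta(\theta)|,|\Delta(\theta')|$ is thus at least $|\Delta(z)|/4\ge h^2/256$. So $|\Delta|\ge h^2/256$ on half of $U$ or on half of $U'$.

The ball $B$ contains a cube of side $2$, so this set has volume at least $\tau^d/2$. The inequality $1+v\le2e^{v^2/8}$ gives

$$\tau^d\ge\Big(\frac r{2\sqrt d}\Big)^de^{-\|z\|^2/8}.$$

On $U\cup U'$ we have $\|\theta\|\le\frac54\|z\|$, so the density of $\nu$ is at least $(8\pi)^{-d/2}e^{-25\|z\|^2/128}$. Combine these bounds with (7), using $\frac{15}{32}-\frac18-\frac{25}{128}\ge\frac18$ and $\|z\|\ge h/8$. The ball of radius $r$ around $z$ contributes to $Z$ at least

$$\tfrac12\,e^{\ell+h^2/512}\big(1-e^{-h^2/512}\big)^2\Big(\frac{r^2}{32\pi d}\Big)^{d/2}.$$

**Summing along the curve.** A maximal $2r$-separated subset of the projected good points has at least $(h/2)/(4r)=4\sqrt\kappa$ elements. The balls of radius $r$ around corresponding good points have disjoint interiors. Since $r^2/(32\pi d)\ge\chi/\kappa$, summing their contributions gives (5). ∎

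**Averaging over datasets.** Rescale so that $cn=1$. Put $p_\theta=\prod_t\pi^*(a_t\mid s_t;\theta)$ and $q_\theta=\prod_t\tilde\pi(a_t\mid s_t;\theta)$. These are probability densities with respect to the law $\mu$ that draws states from the given kernels and actions from the reference measure. The chain rule gives $D_{\rm KL}(p_\theta\|q_\theta)\le n\varepsilon$ for every $\theta$.

For each dataset, $f=\log p_\theta$ and $g=\log q_\theta$ are $(1,\kappa)$-regular, so Lemma 7 applies with $h=\|\tilde\theta-\hat\theta\|$. Since $\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\|q)$, Tonelli's theorem gives $\int Z\,d\mu\le n\varepsilon$.

Let $R=\max(1,p_0/(eq_0))$. Then $e^{-\ell}\le eR/p_0$. As $d\alpha\le2$, the lemma gives

$$h^2\le C_0d\log\big(1+(eVZ/p_0)^\alpha\big)+2C_0\log R .$$

Pointwise, $p_0\log R\le p_0\log(p_0/q_0)-p_0+q_0$, so $\mathbb E\log R\le D_{\rm KL}(p_0\|q_0)$. The function $x\mapsto\log(1+x^\alpha)$ is concave, so Jensen's inequality under $p_0$ yields

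$$\mathbb Eh^2\le C_0d\log\Big(1+\Big(eV\!\int Z\,d\mu\Big)^{\!\alpha}\Big)+2C_0\,D_{\rm KL}(p_0\|q_0). \tag{8}$$

Since $e^\alpha<2$, the right side is at most $2C_0\Psi$. ∎

### B.5 Proof of Corollary 4

Keep the notation of Appendix B.4, and apply Lemma 7 to $g=\log q_\theta$ and $f=\log q_0-\|\theta\|^2/2$. Now $h=\|\tilde\theta\|$. We still have $e^{-\ell}=1/q_0\le eR/p_0$, so (8) holds.

Here $Z\le q_0+\int_\Theta q_\theta\,d\nu$, which gives $\int Z\,d\mu\le2$. The chain rule gives $D_{\rm KL}(p_0\|q_0)=n\varepsilon_{\rm w}$. Therefore

$$\mathbb E\|\tilde\theta\|^2\le C_0\big(d\log2+2\log(2eV)+2n\varepsilon_{\rm w}\big).$$

Undoing the rescaling divides the right side by $cn$, which proves the corollary. ∎
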